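# Maximizing Additive Gaussian Process Samples via Pruned Message Passing: Exact Few-Round Trade-offs at Short Length Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models allow Bayesian optimization (BO) to be applied in high dimensions. When the groups of variables overlap, the message passing method of Rolland *et al.* (2018) maximizes an additive function at cost $k^{\mathrm{tw}+1}$, where each variable takes $k$ values and $\mathrm{tw}$ is the treewidth. We study how far this can be improved when the function is a sample from the model, as in Thompson sampling. We fix the groups, take squared exponential kernels whose length scale is a fixed number of grid steps, and let $k\to\infty$. For every decomposition and every budget $k^s$ polynomially larger than the input, we determine to leading order the best value attainable with $k^s$ processors in $o(\log k/\log\log k)$ parallel rounds. A pruned form of message passing attains this value, and the matching lower bound is unconditional. On the $L\times L$ grid with equal variances, the optimal exponent for exact maximization is $L/4+O(1)$, in place of $L+1$. Adding $2L-4$ suitable interactions lowers it to $2$.

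## 1 Introduction

Bayesian optimization (BO) selects each evaluation of an expensive function by maximizing a surrogate built from a Gaussian process (GP). In high dimensions, this inner maximization can itself be the bottleneck. Rolland *et al.* [1] modeled the function as a sum of low-dimensional components on overlapping groups of variables, and maximized the surrogate on a junction tree.

The description of such a model grows exponentially only in the size of the largest group. The cost of the junction tree algorithm grows exponentially in the treewidth, which can be much larger. However, that algorithm works for arbitrary components, whereas BO supplies a prior on them. We ask how much computation the prior can save, and how much value must be lost when the budget is too small for exact maximization.

### 1.1 Related Work

The model of [1] extends the disjoint groups of Kandasamy *et al.* [2]. Later work limited the cost of maximization by using trees [3, 4] or decentralized solvers [5, 6]. Thompson sampling for additive models was studied in [7]. For worst-case components, Marx [8] showed under the exponential time hypothesis that the treewidth exponent cannot be improved by more than a logarithmic factor.

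The closest results to ours concern detecting a fixed subgraph in a random graph. Building on Rossman [9] and Amano [10], Li, Razborov and Rossman [11] defined a width parameter and proved that it lower bounds the size exponent of constant-depth circuits. Rosenthal [12] matched this bound up to an additive constant, and gave a sequential algorithm based on joins. We use their width, the join algorithm, and Rossman's sensitivity argument.

That characterization holds at *threshold* densities, where the expected number of copies is of constant order. Approximate maximization leads to densities above the threshold. There, detection is trivial, and an algorithm may choose among polynomially many solutions. Our main technical result, which to our knowledge is new, shows that the best use of this freedom is to shrink the alphabets in advance.

Algorithmic thresholds are known for some particular Gaussian optimization problems. Examples are continuous random energy models [13], and large average submatrices [14] within the class of online algorithms [15]. Circuit lower bounds for other random optimization problems appear in [16].

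### 1.2 Contributions

All results are for a fixed decomposition and $k\to\infty$, in the setting of Section 2.

- We define an explicit function $\Gamma(s)$, and show that pruned message passing attains the value $(\Gamma(s)-\epsilon)\sqrt{2\log k}$ at cost $O(k^s)$, for every $s$ exceeding the largest group size. Beyond an explicit exponent $\omega$, it finds the exact maximizer.
- We prove that no few-round parallel algorithm with $k^s$ processors exceeds $\Gamma(s)$, on any decomposition, even with unlimited local computation.
- For grids, one of the two graph families in the synthetic experiments of [1], we evaluate $\omega$ and the trade-off up to additive constants. We also give a supergraph of the grid that is solvable in nearly linear time.
- We use the faster maximization step in a BO algorithm that attains the GP-UCB regret rate outside an event of vanishing probability.

## 2 Additive GP Model and Computational Model

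**Additive structure and prior:** The domain is $[k]^D$, and
$$f(x)=\sum_{i=1}^M f^{(i)}(x^{(i)}),$$
where $x^{(i)}$ is the restriction of $x$ to a nonempty group $\mathcal G^{(i)}\subseteq[D]$. The groups cover $[D]$ and may overlap arbitrarily. We write $d$ for the largest group size. The components are independent centered GPs with kernels
$$\kappa^{(i)}(u,u')=a_i\exp\big(-\|u-u'\|^2/(2\ell^2)\big),\qquad a_i>0.$$

The groups, the variances $a_i$ and the length scale $\ell>0$ are fixed as $k\to\infty$. Equivalently, $[0,1]$ is quantized to $k$ points and the length scale is $\ell/k$. Implied constants may depend on all fixed parameters. We write "w.h.p." for probability $1-o(1)$, and set $\theta=\sqrt{2\log k}$.

**Posterior samples:** A maximization algorithm receives the $M$ tables of component values. At any iteration of any BO policy, a joint posterior sample of the components has the prior as its unconditional law [17]. Our results therefore apply to each maximization step of Thompson sampling, when that step is given only the sampled tables.

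**Few-round algorithms:** We use the priority CRCW PRAM [18]. There are at most $k^s$ processors, $k^{O(1)}$ shared memory cells, and shared randomness. Each table entry starts in its own cell. In one round, each processor reads a cell of its choice, updates its state, and may write to a cell of its choice. Among simultaneous writers, the one with the smallest index wins. States and cell contents have unlimited size, and updates are arbitrary measurable functions. The output $\hat x$ is read from a designated cell.

We call the algorithm *few-round* if it uses $R=o(\log k/\log\log k)$ rounds. The junction tree algorithm is of this kind, with $O(1)$ rounds and $k^{\mathrm{tw}+1+\epsilon}$ processors. Some limit on rounds is necessary in this model, since in $O(\log k)$ rounds one processor can collect the input and solve the problem locally.

## 3 Pruned Message Passing

### 3.1 Description of algorithm

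For $A\subseteq[M]$, let $V(A)=\bigcup_{i\in A}\mathcal G^{(i)}$. For a vector $b$ and an index set $A$, write $b(A)=\sum_{i\in A}b_i$.

**Profiles:** A *profile* is a vector $b\in[0,\infty)^M$. An assignment $x$ *meets $b$ on $A$* if
$$f^{(i)}(x^{(i)})\ge\theta\sqrt{a_ib_i}\quad\text{for all } i\in A \text{ with } b_i>0 .$$
The $i$-th condition has probability $k^{-b_i+o(1)}$. The thresholds add up to $\theta F(b)$, where
$$F(b)=\sum_{i=1}^M\sqrt{a_ib_i}.$$

Suppose that variable $v$ is restricted to about $k^{y_v}$ values, where $y\in[0,1]^D$. The expected number of assignments to $V(A)$ meeting $b$ on $A$ then has exponent
$$\Delta_{y,b}(A)=y(V(A))-b(A).$$
The pair $(y,b)$ is *feasible* if $\Delta_{y,b}(A)\ge0$ for all $A$.

**Schedules:** A *schedule* $\mathcal U$ is a family of nonempty subsets of $[M]$ that contains $[M]$, and in which every non-singleton member is the union of two smaller members. These are the union sequences of [11].

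**Full algorithm:** Each message is a list of partial assignments that meet the profile.

> **Algorithm 1: Pruned message passing**
>
> *Parameters:* a feasible pair $(y,b)$, a schedule $\mathcal U$, and $\delta\in(0,1)$.
>
> 1. Restrict each variable $v$ to the values $1,\dots,\lceil k^{y_v}\rceil$.
> 2. For each $i$, list in $\mathcal L_{\{i\}}$ the assignments to $\mathcal G^{(i)}$ that meet $(1-\delta)b$ on $\{i\}$.
> 3. For each non-singleton $A=A'\cup A''$ in $\mathcal U$, in order of size, form $\mathcal L_A$ by joining $\mathcal L_{A'}$ and $\mathcal L_{A''}$ on their shared variables.
> 4. Return a point of $\mathcal L_{[M]}$ that maximizes $f$, or an arbitrary point if this list is empty.

**Complexity:** The cost is governed by the longest list. We therefore define
$$w(b)=\min_{y:\,(y,b)\text{ feasible}}\ \min_{\mathcal U}\ \max_{A\in\mathcal U}\Delta_{y,b}(A),\qquad \Gamma(s)=\max\{F(b):w(b)\le s\},$$
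with $w(b)=\infty$ if no $y$ is feasible. For each schedule, the latter problem is a concave maximization over a polytope that does not depend on $k$.

Let $b^*$ be the unique maximizer of $F$ subject to $(\mathbf 1,b)$ being feasible, and set
$$\Gamma=F(b^*),\qquad\omega=w(b^*).$$
Lemma 3 shows that $b^*([M])=D$, so only $y=\mathbf 1$ enters the definition of $\omega$.

### 3.2 Performance guarantees

**Theorem 1.** *We have $\max_x f(x)/\theta\to\Gamma$ in probability. For every $s>d$ and $\epsilon>0$, Algorithm 1 with suitable parameters satisfies the following w.h.p.*

1. *It uses $O(k^s)$ sequential operations, and can also be run in $O(1)$ rounds on $k^s$ processors.*
2. *Its output satisfies $f(\hat x)\ge(\Gamma(s)-\epsilon)\theta$.*
3. *If also $s>\omega$, its output is an exact maximizer of $f$.*

A failure probability of $o(1)$ per iteration could cause linear regret over a long horizon. We avoid this by taking the best of several posterior samples, a device used in reinforcement learning in [19]. Below, $R_T$ is the cumulative regret and $\gamma_T$ is the maximum information gain [20].

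**Corollary 1.** *Let $s>\max\{d,\omega\}$, and let the observation noise be Gaussian with fixed positive variance. For each $T\ge2$, there is a BO policy that draws $O(\log T)$ posterior samples per iteration, spends $O(k^s)$ operations maximizing each, and satisfies*
$$\mathbb E[R_T\mathbf 1_\Omega]=O\big(\sqrt{T\gamma_T\log(kT)}\big).$$
*Here $\Omega$ is an event whose probability tends to one as $k\to\infty$, uniformly in $T$.*

Drawing the samples additionally requires linear algebra in dimension at most $Mk^d$, whatever the treewidth.

## 4 A Matching Lower Bound

**Theorem 2.** *Let $s>d$ and $\epsilon>0$. The output of any few-round algorithm with $k^s$ processors satisfies, w.h.p.,*
$$f(\hat x)\le(\Gamma(s)+\epsilon)\theta .$$
*Moreover, $\Gamma(s)<\Gamma$ whenever $s<\omega$.*

Thus Algorithm 1 is optimal to leading order among few-round algorithms, for every decomposition and every $s>d$. Below the exponent $\omega$, these algorithms lose a constant fraction of the maximum.

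We deduce Theorem 2 from a result on finding a fixed pattern in a random hypergraph.

**Theorem 3.** *Let $s\ge d$, and let $b$ have positive coordinates with $w(b)>s$. Suppose that each variable has at most $k$ values, and that all table entries are independent bits, equal to $1$ in table $i$ with probability $p_i=k^{-b_i+o(1)}$. There is $c>0$ such that, for large $k$, a few-round algorithm with $k^s$ processors finds a point whose $M$ entries all equal $1$ with probability at most $k^{-c}$.*

*This remains true if the input consists of any $Mk^d$ cells, each a function of a single bit.*

**Proof idea:** Fix a typical input, and consider the points that would become the output if their $M$ entries were switched on. Let $h$ be the entropy function of a uniformly random such point, normalized by $\log k$. Sensitivity estimates show that, for a successful algorithm, $h(V(A))\lesssim s+b(A)$ along some schedule, and $h(V(B))\gtrsim b(B)$ for every $B$.

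The algorithm may correlate the variables in complicated ways, so $h$ need not be additive. However, $h$ is submodular, and the lower bounds on it are supermodular. An additive function $y$ therefore fits between the two, and it certifies $w(b)\le s$.

## 5 Examples

Consider the $L\times L$ grid, with $L\ge4$ and one unit-variance component per edge. The edges are its maximal cliques, so this is the decomposition prescribed in [1]. The treewidth is $L$.

**Theorem 4.** *For this model,*
$$\frac{L-1}{4}\le\omega\le\frac L4+3 .$$
*Moreover, for $4\le s\le L$, with an absolute implied constant,*
$$\Gamma-\Gamma(s)=\frac{\sqrt2}{16}\log\frac Ls+O(1).$$

Exact maximization thus costs about the fourth root of the junction tree bound. The next example shows that a richer model can be much cheaper.

**Theorem 5.** *For each $3\le j\le L$, add to the grid the edges $\{(1,j),(2,j-2)\}$ and $\{(j,1),(j-2,2)\}$, again with unit variances. The new graph is triangle-free and has treewidth at least $L$, but $\omega<2$. Hence, for every $\epsilon>0$, its exact maximizer can be found w.h.p. in time $O(k^{2+\epsilon})$.*

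The added edges constrain the boundary enough to keep all lists short during a sweep. This resembles the effect of the boundary in spatially coupled codes [21].

## 6 Conclusion

At short length scales, the trade-off between computation and value for few-round maximization of an additive GP sample is given by $\Gamma(s)$. The resulting exponent can be far below the treewidth, and it is not monotone in the dependency graph.

Our lower bound does not cover general sequential algorithms, or the reuse of computation across BO iterations. We treat samples, and make no claim about the UCB acquisition function of [1]. Finally, our error terms depend on the graph, so the regime in which $D$ grows with $k$ remains open.

# Supplementary Material

## A Gaussian estimates

Let $m=\lceil\log k\rceil$. Fixing each coordinate modulo $m$ partitions $[k]^D$ into $m^D=k^{o(1)}$ *subgrids*. The entries of a subgrid are the table entries used by its points.

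**Lemma 1.** *Fix a subgrid and a constant $C$. For large $k$, the tables are within total variation distance $k^{-C}$ of random tables with the following properties. The subgrid entries are independent, with law $\mathcal N(0,a_i)$ in table $i$. Every other entry is a function of one subgrid entry and of auxiliary randomness that is independent of all subgrid entries.*

*Proof.* It suffices to treat one table $\xi$ with unit variance. Let $K$ be its covariance matrix and $I$ its set of subgrid indices. Write
$$\xi=K_{\cdot I}K_{II}^{-1}\xi_I+\rho,$$
where $\rho$ is independent of $\xi_I$ and vanishes on $I$. Obtain $B$ from $K_{\cdot I}$ by keeping, in each row, only the entry of one nearest point of $I$. Put $\tilde\xi=B\xi'+\rho$, where $\xi'$ is an independent standard normal vector. This table has the stated properties.

Points of $I$ are at distance at least $m$ from each other. Hence all entries of $K_{\cdot I}-B$ and $K_{II}-\mathrm{Id}$ are at most $\zeta=e^{-m^2/(8\ell^2)}$. The covariance $\tilde K$ of $\tilde\xi$ therefore satisfies $\|\tilde K-K\|_F\le k^{O(1)}\zeta$.

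The matrix $K$ is a tensor power of a Toeplitz matrix with symbol $\sum_{j\in\mathbb Z}e^{-j^2/(2\ell^2)}\cos(j\phi)$. This symbol is continuous, and strictly positive by Poisson summation. Thus the least eigenvalue of $K$ is bounded below independently of $k$. The Kullback–Leibler divergence between the two Gaussian laws is then $O(\|\tilde K-K\|_F^2)$. Since $\zeta$ decays faster than any power of $k$, Pinsker's inequality finishes the proof. ∎

**Lemma 2.** *For a feasible pair $(y,b)$, the output of Algorithm 1 satisfies $f(\hat x)\ge(\sqrt{1-\delta}\,F(b)-o(1))\theta$ w.h.p.*

*Proof.* Let $Z$ count the points of $\mathcal L_{[M]}$ whose coordinates are all $1$ modulo $m$. Variable $v$ has $k^{y_v+o(1)}$ such values, and by Lemma 1 we may take the entries to be independent. An entry of table $i$ is kept with probability $p_i=k^{-(1-\delta)b_i+o(1)}$, where $p_i=1$ if $b_i=0$.

Write $E(U)=\{i:\mathcal G^{(i)}\subseteq U\}$. For two independent uniform candidate points,
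$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\sum_{U\subseteq[D]}\mathbb P(\text{they agree exactly on }U)\prod_{i\in E(U)}p_i^{-1}.$$
The terms with $b(E(U))=0$ sum to at most $1$. By feasibility, each other term is at most
$$k^{-y(U)+(1-\delta)b(E(U))+o(1)}\le k^{-\delta b(E(U))+o(1)}=o(1).$$
Hence $\mathcal L_{[M]}$ is nonempty w.h.p. Its lexicographically first point is independent of the tables with $b_i=0$, so those tables contribute $o(\theta)$ there w.h.p. The other tables contribute at least $\sqrt{1-\delta}\,F(b)\theta$. ∎

Define the profile of a point by $\beta_i(x)=\max\{f^{(i)}(x^{(i)}),0\}^2/(a_i\theta^2)$. Then $f(x)\le\theta F(\beta(x))$.

**Lemma 3.** *The maximizer $b^*$ is unique, has positive coordinates, and satisfies $b^*([M])=D$. For each $\delta>0$, w.h.p. the pair $(\mathbf 1,\beta(x)/(1+\delta))$ is feasible for all $x$. If $x^*$ maximizes $f$, then $f(x^*)/\theta\to\Gamma$ and $\beta(x^*)\to b^*$ in probability.*

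*Proof.* The function $F$ is strictly concave on a compact polytope, which gives uniqueness. If $b_i^*=0$, mixing in a positive feasible profile with weight $t$ would gain order $\sqrt t$ and lose $O(t)$. So $b^*$ is positive.

Each $i$ lies in a set on which $\Delta_{\mathbf 1,b^*}$ vanishes, since otherwise $b_i^*$ could be increased. As $\Delta_{\mathbf 1,b^*}$ is submodular and nonnegative, it also vanishes on the union of these sets, which is $[M]$.

For a fixed assignment to $V(A)$, the quantity $\theta^2\sum_{i\in A}\beta_i(x)$ is at most a $\chi^2_{|A|}$ variable. It exceeds $(1+\delta)\theta^2|V(A)|$ with probability at most $k^{-(1+\delta)|V(A)|+o(1)}$. A union bound proves the feasibility claim, and hence $f(x^*)\le\sqrt{1+\delta}\,\Gamma\theta$ w.h.p. Lemma 2 gives the matching lower bound. Compactness and the uniqueness of $b^*$ then give $\beta(x^*)\to b^*$. ∎

## B Analysis of the algorithm

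### B.1 Proof of Theorem 1

**Choice of parameters.** Take $(y,b)$ and $\mathcal U$ attaining $\Gamma(s)$. Multiply $(y,b)$ by a constant slightly below $1$, so that $F(b)>\Gamma(s)-\epsilon/2$. If $s>\omega$, take instead $(\mathbf 1,b^*)$ and a schedule attaining $\omega$. In both cases,
$$s_0:=\max\Big\{d,\ \max_{A\in\mathcal U}\Delta_{y,b}(A)\Big\}<s.$$

For small $\delta$, part 2 follows from Lemma 2. If $s>\omega$, Lemma 3 gives $\beta(x^*)\ge(1-\delta)b^*$ w.h.p. Then $x^*\in\mathcal L_{[M]}$, which proves part 3.

**Sequential cost.** We have $\mathbb E|\mathcal L_A|\le2^Dk^{s_0+\delta D}$. So w.h.p. every list has length at most $N=\lceil k^{s_0+(D+1)\delta}\rceil$. Sorting on the shared variables computes each join in time $O(N\log N)$, as in [12].

**Parallel cost.** Let $Q=\lceil k^\delta\rceil$, and write each coordinate with $O(1)$ digits in base $Q$. To join $\mathcal L_{A'}$ and $\mathcal L_{A''}$, order the variables with the shared ones first. The processor holding a list element marks one cell for each prefix of its digit string.

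Call a prefix of an assignment to $V(A)$ *active* if its restrictions to $V(A')$ and $V(A'')$ are both marked. There are at most $N$ active prefixes of each length. Indeed, those within the shared variables are prefixes of elements of $\mathcal L_{A'}$, and the longer ones extend to elements of $\mathcal L_A$.

Use $NQ$ teams of $Q$ processors. A team holding an active prefix tests its $Q$ one-digit extensions. Each active extension is written to the mailbox of a random team, and is sent again, using fresh mailboxes, if it is lost in a collision. An attempt fails with probability at most $1/Q$. Hence a constant number of attempts delivers all extensions w.h.p., and each team receives $O(1)$ of them. Each join thus takes $O(1)$ rounds.

The final maximum is found by a constant-depth tournament that compares all pairs within blocks of size $Q$. We use $O(NQ^2)$ processors in total, which is at most $k^s$ for small $\delta$. ∎

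### B.2 Proof of Corollary 1

Run the sequential algorithm with a cap of $k^s$ operations, returning a fixed point if the cap is reached. Let $\mathcal E$ be the set of collections of tables on which it returns a maximizer. We identify $f$ with its tables. By the preceding proof, $\alpha:=\mathbb P(f\notin\mathcal E)=o(1)$.

At iteration $t$, draw $n=\lceil2\log_2T\rceil$ independent posterior samples $f_1,\dots,f_n$ and run the algorithm on each. Query the returned point $x_t$ with the largest sampled value, and call that value $Y_t$.

Let $\pi_t$ be the posterior probability of $\mathcal E$ before iteration $t$. Set $\Omega=\{f\in\mathcal E,\ \pi_t\ge1/2\text{ for all }t\}$. Since $1-\pi_t$ is a nonnegative martingale with mean $\alpha$, the maximal inequality gives $\mathbb P(\Omega)\ge1-3\alpha$.

Let $I_t$ be the indicator of $\{f\in\mathcal E,\ \pi_t\ge1/2\}$. Regret is nonnegative, so it suffices to bound $\sum_t\mathbb E[I_t(\max f-f(x_t))]$. We split each term at $Y_t$.

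Condition on the past, on $I_t=1$, and on some sample lying in $\mathcal E$. The first such sample has the same conditional law as $f$, and $Y_t$ is at least its maximum. So this case contributes at most zero to $\mathbb E[I_t(\max f-Y_t)]$. The remaining case with $I_t=1$ has probability at most $2^{-n}\le T^{-2}$. On it, $\max f-Y_t\le\|f\|_\infty+\|f_1\|_\infty$. Cauchy–Schwarz therefore gives
$$\mathbb E[I_t(\max f-Y_t)]=O(\sqrt{\log k}/T)$$
as an upper bound.

Next, let $\sigma_{t-1}$ be the posterior standard deviation of $f$. Let $Z_t$ be the largest absolute standardized deviation from the posterior mean, over $f,f_1,\dots,f_n$ and all points. Then $Y_t-f(x_t)\le2Z_t\sigma_{t-1}(x_t)$ and $\mathbb EZ_t^2=O(\log(kT))$. By [20, Lemmas 5.3 and 5.4 and their proofs], $\sum_t\sigma_{t-1}^2(x_t)=O(\gamma_T)$ for every query sequence. Cauchy–Schwarz completes the proof. ∎

## C Derivation of the lower bound

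In Sections C.1–C.3 we work in the setting of Theorem 3, and write $z$ for the vector of input bits. We may fix the algorithm's randomness. All estimates are uniform over algorithms with the given numbers of rounds, processors and cells.

### C.1 Random restrictions

We represent the computation by functions of $z$, called *gates*. Arrange the cells, and separately the processors, as the leaves of a balanced binary tree. An *interval* is the set of leaves below a node. The gates are:

- each processor state and each cell content, at each time;
- for each round, processor and interval of cells, the value read by the processor if its address lies in the interval, and $\bot$ otherwise;
- for each round, cell and interval of processors, the value sent to the cell by the first processor in the interval that writes to it, and $\bot$ if there is none;
- the output $\hat x$.

Gates at time zero depend on at most one bit. The others can be ordered so that each is a function of at most two earlier gates. An interval gate is determined by its two halves. At a leaf, it is determined by one processor state and at most one cell. A new state or cell content is determined by its old value and by the gate at the root of the relevant tree.

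A *$q$-restriction* independently leaves each bit free with probability $q$, and otherwise assigns it a uniform value. We use Håstad's switching lemma in the following form [22, Lemma 1].

> Given an ordered list of conjunctions of width at most $r$, apply a $q$-restriction with $q<1/9$. The canonical decision tree, which finds the first satisfied conjunction, has depth at least $t$ with probability at most $(9qr)^t$.

The use of restrictions against PRAMs goes back to [18].

**Lemma 4.** *Fix $\delta,C>0$. After a $k^{-\delta}$-restriction, with probability at least $1-k^{-C}$, every gate depends on at most $J=k^{o(1)}$ bits, and at most $k^{s+o(1)}$ gates are non-constant.*

*Proof.* Apply $R$ successive $q$-restrictions with $q=k^{-\delta/R}$. Let $t=\lceil C'R\rceil$ for a large constant $C'$. We show inductively that, after $j$ restrictions, the gates of the first $j$ rounds have decision trees of depth at most $t$.

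In the next round, a new state or a read gate has depth at most $2t$: evaluate the old state, and then the cell it addresses. For a write gate, list the leaves at which its processors write to the given cell, in order of priority, and end with an empty conjunction labeled $\bot$. For a new cell content, end instead with the leaves of the old content. Thus every new gate is the label of the first satisfied conjunction in a list of width at most $2t$.

Since $R=o(\log k/\log\log k)$, we have $18t\le q^{-1/2}$ for large $k$. The next restriction therefore fails for a given gate with probability at most $(18qt)^t\le k^{-\delta C'/2}$. There are $k^{O(1)}$ gates, so a union bound proves the first claim, with $J=2^t$.

After all restrictions, each processor has at most $J$ possible read addresses and $J$ possible write addresses per round. Each leaf lies in $O(\log k)$ intervals, so $O(k^sRJ\log k)$ interval gates are non-constant. A cell content can be non-constant only if the cell is an input cell or a possible write address. Such cells contribute at most $(R+1)(Mk^d+k^sRJ)$ gates. There are also at most $(R+1)k^s$ states. Since $s\ge d$, the total is at most $k^{s+o(1)}$. ∎

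### C.2 Sensitivity estimates

For nonempty $A\subseteq[M]$, an *$A$-tuple* consists of one entry from each table in $A$. A gate *sees* a tuple $\tau$ at $z$ if both of the following hold:

- $z$ vanishes on $\tau$;
- with all bits outside $\tau$ frozen to their values in $z$, the gate depends on every bit of $\tau$.

We write $z+\tau$ for $z$ with the bits of $\tau$ set to $1$. The next lemma is the combinatorial step of [9, 11].

**Lemma 5.** *If a tuple $\tau$ with at least two entries is seen by some gate at $z$, then it is the union of two smaller tuples, each seen by some gate at $z$.*

*Proof.* Take the earliest gate that sees $\tau$. It is not a gate at time zero. Freeze the bits outside $\tau$, and let $\tau'$ and $\tau''$ be the sets of bits on which its two arguments depend. Then $\tau=\tau'\cup\tau''$. Both sets are proper, by the choice of the gate. Each argument sees its own set, because the remaining bits of $\tau$ are irrelevant to it and can be frozen to zero. ∎

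**Lemma 6.** *Fix $\epsilon,C>0$. With probability at least $1-k^{-C}$, the following hold for every nonempty $A$, both at $z$ and at every vector obtained from $z$ by setting at most $M$ bits to $1$.*

*(a) The output gate sees at most $k^{b(A)+\epsilon}$ $A$-tuples.*

*(b) At most $k^{s+b(A)+\epsilon}$ $A$-tuples are seen by some gate.*

*Proof.* For an entry $e$ of table $i$, write $z_e=z'_ez''_e$, with independent $z'_e\sim\mathrm{Bernoulli}(2p_i)$ and $z''_e\sim\mathrm{Bernoulli}(1/2)$. Independently star each entry with probability $q=k^{-\epsilon/(2M)}$. Call $e$ *live* if it is starred and $z'_e=1$.

Given $z'$, freezing the non-live bits is a $q$-restriction of the bits with $z'_e=1$. Let $\mathcal F$ be the event that the conclusion of Lemma 4 fails for it. Its probability can be made smaller than any fixed power of $1/k$.

Given $z$, the zero entries are live independently, with probability $p_iq/(1-p_i)\ge p_iq$ in table $i$. If a gate sees $\tau$ and all of $\tau$ is live, then the restricted gate depends on every bit of $\tau$. Let $n_A(z)$ be the count in (a). There are at most $k^{dM}$ $A$-tuples, so counting the seen tuples that are entirely live gives
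$$n_A(z)\prod_{i\in A}(p_iq)\le J^M+k^{dM}\,\mathbb P(\mathcal F\mid z).$$
The count in (b) obeys the same inequality, with $k^{s+o(1)}J^M$ in place of $J^M$. By Markov's inequality, the last term exceeds $1$ with probability at most $k^{dM}\mathbb P(\mathcal F)$. This proves (a) and (b) at $z$, with failure probability below any fixed power of $1/k$.

Finally, setting a fixed collection of at most $M$ bits to $1$ has the same effect on the law of $z$ as conditioning on an event of probability $k^{-O(1)}$. There are $k^{O(1)}$ such collections, so a union bound completes the proof. ∎

Call $z$ *regular* if the conclusion of Lemma 6 holds.

### C.3 Proof of Theorem 3

Since $w(b)>s$, compactness provides $0<\epsilon<\min_ib_i/2$ such that no $y\in[0,1]^D$ and schedule $\mathcal U$ satisfy
$$\Delta_{y,b}(B)\ge-2M\epsilon\ \ \text{for all }B\subseteq[M],\qquad \Delta_{y,b}(A)\le s+\epsilon\ \ \text{for all }A\in\mathcal U. \tag{1}$$
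We use this $\epsilon$ in Lemma 6, with $C=D+1$.

**Potential outputs.** Let $\tau_A(x)$ be the $A$-tuple of entries used by $x$, and put $\tau(x)=\tau_{[M]}(x)$. Define $H(z)$ to be the set of points $x$ such that:

- $z$ vanishes on $\tau(x)$;
- the output on $z+\tau(x)$ is $x$;
- resetting any single bit of $\tau(x)$ in $z+\tau(x)$ changes the output.

Suppose that the algorithm succeeds with output $x$. One possibility is that the output remains $x$ when its entry in some table $i$ is reset. For given $x$ and $i$, this has probability at most $\frac{p_i}{1-p_i}\mathbb P(\hat x=x)$. Otherwise, resetting all of $\tau(x)$ gives an input whose set $H$ contains $x$. Summing over $x$ yields
$$\mathbb P(\text{success})\le\sum_i\frac{p_i}{1-p_i}+\mathbb E|H(z)|\prod_i\frac{p_i}{1-p_i}. \tag{2}$$
It now suffices to prove that every regular $z$ satisfies
$$|H(z)|\le2^{2^M}k^{b([M])-\epsilon}. \tag{3}$$
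Indeed, irregular inputs contribute at most $k^{D-C}$ to $\mathbb E|H(z)|$, so (2) is then at most $k^{-\epsilon+o(1)}$.

**Entropy bounds.** Suppose that (3) fails for a regular $z$. For $x\in H(z)$, consider the family of sets $A$ such that $\tau_A(x)$ is seen by some gate at $z$. It contains $[M]$, because the output gate sees $\tau(x)$. By Lemma 5, it is a schedule. Hence some $H'\subseteq H(z)$, of size at least $k^{b([M])-\epsilon}$, shares one such schedule $\mathcal U$.

Let $X$ be uniform on $H'$. For $U\subseteq[D]$, let $h(U)$ be the Shannon entropy of $(X_v)_{v\in U}$, divided by $\log k$. Then $h$ is monotone and submodular, with $h(\emptyset)=0$ and $h(\{v\})\le1$. The tuple $\tau_A(x)$ determines $x$ on $V(A)$, so Lemma 6(b) gives
$$h(V(A))\le s+b(A)+\epsilon\qquad\text{for all }A\in\mathcal U. \tag{4}$$

Next, let $B$ be a nonempty proper subset of $[M]$, and fix the coordinates of $x\in H'$ on $V(B)$. This fixes the vector $z+\tau_B(x)$. By the definition of $H(z)$, the output gate sees $\tau_{B^c}(x)$ at that vector. Lemma 6(a) leaves at most $k^{b(B^c)+\epsilon}$ choices for this tuple, and each choice determines $x$. By the chain rule,
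$$h(V(B))\ge h([D])-b(B^c)-\epsilon\ge b(B)-2\epsilon. \tag{5}$$
The final bound also holds for $B=[M]$.

**Passing to alphabet sizes.** Define
$$\varphi(U)=\sum_{i:\,\mathcal G^{(i)}\subseteq U}(b_i-2\epsilon).$$
This function is nonnegative and supermodular, with $\varphi(\emptyset)=0$. By (5) and the monotonicity of $h$, we have $\varphi\le h$.

Frank's discrete sandwich theorem [23] states that if $\varphi\le h$ are respectively supermodular and submodular, and both vanish on $\emptyset$, then some $y\in\mathbb R^D$ satisfies
$$\varphi(U)\le y(U)\le h(U)\qquad\text{for all }U.$$
Taking singletons shows that $y\in[0,1]^D$. The left inequality gives $y(V(B))\ge b(B)-2M\epsilon$ for all $B$. The right inequality and (4) give $\Delta_{y,b}(A)\le s+\epsilon$ on $\mathcal U$. Thus (1) holds, a contradiction. This proves (3). ∎

### C.4 Proof of Theorem 2

Fix a profile $b$ with $w(b)>s$. We first show that $\hat x$ meets $b$ on $[M]$ with probability $o(1)$.

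**Zero coordinates.** Let $S$ be the support of $b$, which is nonempty because $w(0)=0$. The model consisting of the groups in $S$ also has $w(b)>s$. Otherwise, take its vector $y$ and its schedule, set $y=0$ outside $V(S)$, and append the remaining groups one at a time. Feasibility is preserved. The new singletons have $\Delta\le d<s$, and the other new members have the same $\Delta$ as $S$. This would give $w(b)\le s$ in the full model.

**Reduction to bits.** Fix a subgrid, and replace the tables as in Lemma 1. Generate each subgrid entry of a table $i\in S$ from three independent variables: a value conditioned to lie below $\theta\sqrt{a_ib_i}$, a value conditioned to lie above it, and a bit that selects between them. This bit equals $1$ with probability $k^{-b_i+o(1)}$.

Condition on everything except these bits. Each input cell is now a function of at most one bit. Apply Theorem 3 to the restriction of $\hat x$ to $V(S)$. It shows that, with probability at least $1-k^{-c}$, the output either lies outside this subgrid or fails to meet $b$. Summing the exceptional probabilities and the errors from Lemma 1 over the $k^{o(1)}$ subgrids proves the claim.

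**Rounding.** Fix $\delta>0$, and round each coordinate of $\beta(\hat x)$ down to a multiple of $\delta$. The output meets the resulting profile $\hat b$. By Lemma 3, $\hat b$ lies w.h.p. in a finite set that does not depend on $k$. The claim therefore gives $w(\hat b)\le s$ w.h.p., and
$$f(\hat x)/\theta\le F(\hat b)+\sum_i\sqrt{a_i\delta}\le\Gamma(s)+\sum_i\sqrt{a_i\delta}.$$
Taking $\delta$ small proves the bound.

If $s<\omega$, the compact set $\{b:w(b)\le s\}$ excludes the unique maximizer $b^*$. Hence $\Gamma(s)<\Gamma$. ∎

## D Calculations for the examples

### D.1 Proof of Theorem 4

Here $D=L^2$ and $M=2L(L-1)$. Let $A$ be an edge set with $n$ vertices, meeting $r_1$ rows and $r_2$ columns. Counting edges in each row and column gives $|A|\le2n-r_1-r_2$. With $\lambda_c=c/(2c-1)$ for $c\ge1$, this implies
$$n-\lambda_c|A|\ge\frac{c(r_1+r_2)-n}{2c-1}, \tag{6}$$
with equality if $|A|=2n-r_1-r_2$.

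Since $n\le r_1r_2\le L(r_1+r_2)/2$, the constant profile $\lambda_{L/2}=D/M$ is feasible with $y=\mathbf 1$. By Cauchy–Schwarz it is $b^*$, and
$$\Gamma=\sqrt{DM}=\sqrt2\,(L^2-L/2)+O(1). \tag{7}$$

**Lemma 7.** *For each integer $2\le c<L$, every schedule has a member $A$ with $|V(A)|-\lambda_c|A|\ge c/2$.*

*Proof.* Take a minimal member with $\max\{r_1,r_2\}>c$. By (6), it suffices to show that $n\le c(r_1+r_2)-c^2$. If $\min\{r_1,r_2\}\le c$, this follows from $n\le r_1r_2$ and $(r_1-c)(r_2-c)\le0$.

Otherwise, write $A$ as the union of two smaller members. Each meets at most $c$ rows and $c$ columns. Enlarge their row and column sets to size $c$, within those met by $A$. The two resulting product sets cover $V(A)$, and they share $2c-r_1$ rows and $2c-r_2$ columns. Hence
$$n\le2c^2-(2c-r_1)(2c-r_2)=c(r_1+r_2)-c^2-(r_1-c)(r_2-c),$$
as required. ∎

**The exponent.** Take $c=\lfloor L/2\rfloor$ in Lemma 7. Since $\lambda_{L/2}\le\lambda_c$, we get $\omega\ge(L-1)/4$.

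For the upper bound, grow $[j]^2$ into $[j+1]^2$ one vertex at a time, adding first a column and then a row, each in increasing order. The induced edge sets give equality in (6). They therefore satisfy
$$\Delta_{\mathbf 1,b^*}\le\frac{L(j+1)-j^2}{L-1}\le\frac L4+\frac53 .$$
Adding the edges of each new vertex one at a time increases this bound by at most $1$. Thus $\omega\le L/4+3$.

**Unavoidable loss.** Let $(y,b)$ be feasible, with $\Delta_{y,b}\le s$ on some schedule. For the member $A$ given by Lemma 7,
$$b(A^c)\le y([D])-y(V(A))+s\le D-|V(A)|+s.$$
For $\lambda\le\lambda_c$, it follows that
$$\sum_i\min\{b_i,\lambda\}\le\lambda_c|A|+b(A^c)\le D+s-c/2 .$$
For every $\lambda$, the left side is also at most $\min\{\lambda M,D\}=\sum_i\min\{b_i^*,\lambda\}$. The latter sum equals $D$ when $\lambda\ge\lambda_{L/2}$.

Now use the identity $\sqrt u=\frac14\int_0^\infty\min\{u,\lambda\}\lambda^{-3/2}\,d\lambda$. It gives
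$$\Gamma-F(b)\ge\sum_{2s\le c\le L/2-1}\Big(\frac c2-s\Big)\cdot\frac14\int_{\lambda_{c+1}}^{\lambda_c}\lambda^{-3/2}\,d\lambda .$$
Since $\lambda_c-\lambda_{c+1}=1/(4c^2-1)$, the $c$-th term is $\frac{\sqrt2}{16c}+O(s/c^2)$. The sum is therefore $\frac{\sqrt2}{16}\log(L/s)+O(1)$.

**Achievable loss.** Take $y=\mathbf 1$ and $j_0=\lfloor s\rfloor$. On $[j_0]^2$, use the optimal profile of that smaller grid and the schedule above. Its width is at most $j_0/4+3\le s$.

For $j>j_0$, the shell $[j]^2\setminus[j-1]^2$ is a path on $2j-1$ vertices. It brings $4j-4$ new edges: the path edges, and one inward edge for each vertex other than the corner. Give each of these edges the weight $(2j-1)/(4j-4)$.

To check feasibility, consider a run of $u$ consecutive shell vertices. If the run contains the corner, it carries $2u-2$ of these edges, and $u\le2j-1$. Otherwise it carries $2u-1$ edges, and $u\le j-1$. In both cases their total weight is at most $u$. Summing over the maximal runs in $V(A)$, over all shells, and over the inner square gives $b(A)\le|V(A)|$.

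Each completed square has $\Delta=0$. Add the next shell in path order, one edge at a time. The first $u$ completed vertices bring at least $2u-2$ edges of weight at least $1/2$, so $\Delta\le2$ throughout. Hence $w(b)\le s$.

Shell $j$ contributes
$$\sqrt{(2j-1)(4j-4)}=2\sqrt2\Big(j-\frac34\Big)-\frac{\sqrt2}{16j}+O(j^{-2})$$
to $F(b)$. Summing over $j$, and applying (7) to both $L$ and $j_0$, gives $F(b)=\Gamma-\frac{\sqrt2}{16}\log(L/s)+O(1)$. ∎

### D.2 Proof of Theorem 5

Every edge joins two vertices whose coordinate sums differ by one, so the graph is bipartite. It contains the grid, so its treewidth is at least $L$.

Order the vertices by coordinate sum. The first three span two edges, and every later vertex has exactly two earlier neighbors. Hence $M=2D-4$. An edge set on $n\ge3$ vertices has at most $2n-4$ edges, because its first three vertices span no triangle and each later vertex adds at most two edges.

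Let $\lambda=D/(2D-4)\in(1/2,1)$. Since $\lambda(2n-4)\le n$ for $n\le D$, the constant profile $\lambda$ is feasible with $y=\mathbf 1$. Its coordinates sum to $D$, so it equals $b^*$ by Cauchy–Schwarz.

Consider the schedule with three kinds of members:

- Single edges, which have $\Delta=2-\lambda<2$.
- For each vertex after the third, its two edges to earlier vertices. These pairs have $\Delta=3-2\lambda<2$.
- The edge sets induced by the first $n\ge3$ vertices, which have $\Delta=n-\lambda(2n-4)<2$.

Thus $\omega<2$, and the running time follows from Theorem 1. ∎
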